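# Semi-smooth Newton methods for variational inequalities without a discrete maximum principle

Claude

*Autonomous unpublished manuscript*

**Abstract.** The undamped semi-smooth Newton method for the penalized obstacle problem for the Laplacian is analyzed for Lagrange finite elements of any degree on quasi-uniform simplicial meshes of a Lipschitz polyhedron in $\mathbb R^n$, $n\ge2$. No angle condition or M-matrix property is assumed. If the penalty parameter $\gamma\ge1$ and the mesh size $h$ satisfy $\gamma h^2\le\kappa_0$, for a small constant $\kappa_0$, the method converges from every initial guess, with a linear rate bound independent of the mesh and the data. The order $h^{-2}$ is sharp: if $\gamma h^2$ is large and the penalty is integrated exactly, every mesh with an interior element admits bounded data for which the method cycles. An $L^\infty$ error estimate is given for bounded multipliers. For $n=2$ global convergence is also proved for bilateral constraints.

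**Mathematics Subject Classification.** 49J40, 65K15, 65N30.

*Keywords and phrases.* Semi-smooth Newton methods, primal-dual active set strategy, obstacle problems, finite elements, discrete maximum principle, global convergence.

## 1. Introduction

We study the global behavior of Newton's method for finite element discretizations of

$$
\min\ \tfrac12a(y,y)-\langle f,y\rangle\quad\text{over } y\in H^1_0(\Omega),\ \ y\le\psi, \tag{1.1}
$$

where $a(y,v)=(\nabla y,\nabla v)$. Ito and Kunisch [11] replace the optimality system of (1.1) by

$$
-\Delta y+\lambda=f,\qquad \lambda=\max\big(0,\bar\lambda+\gamma(y-\psi)\big), \tag{1.2}
$$

with a penalty parameter $\gamma$ and a fixed shift $\bar\lambda$. They solve (1.2) by the semi-smooth Newton method, which is a primal-dual active set strategy, and prove that it converges in function space from every initial guess without damping. Their proof uses the maximum principle, which makes the iterates monotone. From an $L^\infty$ estimate of order $\gamma^{-1}$ they also derive the rule that $\gamma$ should be proportional to $h^{-2}$.

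The computations in [11] use finite difference stencils that inherit the maximum principle. Finite elements in general do not. Linear elements need angle conditions [2], the failure can persist under refinement [5], and for higher degree the principle is lost on all but very special meshes [10].

The discrete theorems on global convergence require an M-matrix or a small perturbation of one [8], or conditions of diagonal dominance type [12, 13]. For more general matrices the method can cycle [1, 3], and safeguards have been designed for this reason [3]. Mesh independence results such as [9] are local. The recent study [19] concerns the unregularized method and the growth of its iteration numbers. To our knowledge it has remained open whether the global convergence found in [11] survives a general finite element discretization.

We show that it does, and that the rule $\gamma\sim h^{-2}$ marks the limit. For Lagrange elements of any degree on quasi-uniform meshes in dimension $n\ge2$, there are constants $0<\kappa_0<\kappa_1$ with the following properties.

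- If $1\le\gamma\le\kappa_0h^{-2}$, the method converges for all data and all initial guesses. The $L^1$ error is $O((1-c/\gamma)^k)$ with $c$ independent of the mesh and the data, and the convergence is eventually super-linear. If the penalty is evaluated by a positive quadrature rule, the method terminates after polynomially many steps (Theorem 3.1). For $n=2$ the same holds for bilateral constraints (Theorem 5.1).
- If $\gamma\ge\kappa_1h^{-2}$, the penalty is integrated exactly and the mesh has an interior element, the method cycles for suitable bounded data (Theorem 6.1).

The choice $\gamma=\kappa_0h^{-2}$ is large enough for the usual purposes. For exact integration and bounded solution, multiplier and shift, it gives an $L^\infty$ error of the order of the Ritz projection error plus $h^2$ (Theorem 4.1). For nodal constraints, updating $\bar\lambda$ removes the penalty error at a mesh-independent linear rate (Proposition 4.1). The constants $\kappa_0,\kappa_1$ are obtained by compactness and are not explicit.

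A small value of $\gamma h^2$ does not remove the positive off-diagonal entries of the stiffness matrix, and we do not claim that the iterates are monotone. What is monotone is a weighted total contact force. This follows from the positivity of one adjoint state for every possible active set, which is the main technical result (Proposition 2.2). The reduction to such a positivity statement is related to the merit function of [8] and to the $n$-step vectors of [18]. The closest positivity results known to us are those of Leykekhman and Pruitt [14] on discrete harmonic functions and Green's functions for linear elements in the plane. Weak discrete maximum principles go back to Schatz [21].

Section 2 treats the linear problems solved in each step, and Section 3 contains the convergence theorem. The regularization error is estimated in Section 4. Sections 5 and 6 deal with bilateral constraints and with cycling.

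We shall use the following consequence of Harnack's inequality and the interior gradient estimate ([6], Theorems 8.20 and 8.32).

**Proposition 1.1.** *If $Z\in H^1_{\rm loc}(B_\rho)$ is positive and $|\Delta Z|\le K\rho^{-2}Z$, then $|\nabla Z|\le C(n,K)\rho^{-1}Z$ in $B_{\rho/2}$.*

## 2. The linear auxiliary problems

Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a bounded Lipschitz polyhedron, not necessarily convex. Then

$$
|B_r(x)\setminus\Omega|\ge c\,r^n\quad\text{for } x\in\partial\Omega,\ r>0. \tag{2.1}
$$

We consider conforming meshes of closed simplices $T$ with maximal diameter $h$, each containing a ball of radius $\vartheta h$. Let $X_h$ be the space of continuous piecewise polynomials of degree at most $p\ge1$ that vanish on $\partial\Omega$, extended by zero. Let $I$ denote Lagrange interpolation.

The penalty term is integrated against a nonnegative Borel measure $m$ on $\bar\Omega$ satisfying

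$$
m(T)\le c_m|T|\quad\text{for every element } T .
$$

This covers exact integration, quadrature rules with positive weights, and constraints imposed at the nodes. We write $(u,v)_m=\int uv\,dm$. Norms without a measure refer to Lebesgue measure.

Throughout, $\gamma\ge1$ and $\kappa=\gamma h^2$. The constants $c,C,\kappa_0,\kappa_1$ depend only on $\Omega,p,\vartheta,c_m$. The value of $\kappa_0$ will be decreased finitely many times.

A *potential* is a Borel function $V$ with $0\le V\le\gamma$. For bounded $g$ define $K_hg,\,P_Vg\in X_h$ by

$$
a(K_hg,v)=(g,v),\qquad a(P_Vg,v)+(VP_Vg,v)_m=(Vg,v)_m\quad\text{for all } v\in X_h .
$$

In several proofs we dilate space so that $h=1$. Then (2.1) is unchanged, and $Vm$ is replaced by a measure $\nu$ with $\nu(T)\le C\kappa$. Write $|\cdot|_T$ for the supremum norm on $T$. For polynomials $q$ of degree at most $p$, this norm is equivalent to the $L^1(T)$ and $L^2(T)$ norms, and $|\nabla q|_T\le C|q|_T$. For $\omega\in C^2(T)$ we have the superapproximation estimate (cf. [16])

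$$
|\nabla(q\omega-I(q\omega))|_T\le C\big(|\nabla q|_T|\nabla\omega|_T+|q|_T|D^2\omega|_T\big). \tag{2.2}
$$

Indeed, let $\omega_1$ be the linear Taylor polynomial of $\omega$ at $x_T\in T$. Then $q\omega$ differs from $(q-q(x_T))(\omega_1-\omega_1(x_T))+q(\omega-\omega_1)$ by a polynomial of degree at most $p$, and $I$ is bounded on $W^{1,\infty}(T)$.

We begin with a Hölder estimate, proved by Widman's hole-filling method [22].

**Lemma 2.1.** *There are $\alpha\in(0,1)$ and $R_0\ge1$ with the following property. Let $x_0\in\bar\Omega$, $R\ge R_0h$ and $B_R=B_R(x_0)$. Let $u\in X_h$ satisfy $|a(u,v)|\le F|v|_{L^1}$ for all $v\in X_h$ supported in $B_R$. Let $b_0\in\mathbb R$, with $b_0=0$ unless $B_R\subset\Omega$, and set*

$$
N=\Big(R^{-n}\int_{B_R}(u-b_0)^2\Big)^{1/2}+FR^2 .
$$

*Then*

$$
R^{2-n}\int_{B_{R/2}}|\nabla u|^2\le CN^2,\qquad |u(x_0)-b_0|\le CN, \tag{2.3}
$$

$$
|u(x)-u(x_0)|\le C\Big(\frac{|x-x_0|+h}{R}\Big)^{\alpha}N\quad\text{for } x\in B_{R/2}\cap\bar\Omega. \tag{2.4}
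$$

*Proof.* Take $h=1$ and $x_0=0$. Let $w=u-b_0$, and let $\eta$ be a standard cutoff function equal to one on $B_{R/2}$ and supported in $B_{3R/4}$. We have

$$
a(u,w\eta^2)=\int\eta^2|\nabla u|^2-\tfrac12\int w^2\Delta(\eta^2),\qquad |a(u,I(w\eta^2))|\le CF\int_{B_R}|w|.
$$

Use (2.2) together with $|\nabla u|_T\le C|w|_T$ and $|\eta|_T\le\min_T\eta+C/R$. This shows that the two left-hand sides differ by at most $\frac12\int\eta^2|\nabla u|^2+CR^{-2}\int_{B_R}w^2$. The first estimate in (2.3) follows.

Next let $\ell\ge2$ be a constant to be fixed, and put

$$
s=(|x|^2+\ell^2)^{1/2},\qquad \Phi=s^{2-n},\qquad E(r)=\int_{B_r}|\nabla u|^2\Phi .
$$

Then $-\Delta\Phi=n(n-2)\ell^2s^{-n-2}$, $|\nabla\Phi|\le(n-2)\Phi/\ell$ and $|D^2\Phi|\le C(n-2)s^{-n}$.

Let $\ell\le r\le R/4$. Now let $w=u-b$, where $b=0$ unless $B_{4r}\subset\Omega$, and let $\eta$ be a cutoff equal to one on $B_{2r}$ and supported in $B_{3r}$. Set

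$$
X=\int_{B_{4r}\setminus B_r}\big(r^{2-n}|\nabla u|^2+r^{-n}w^2\big),\qquad Y=(n-2)\int_{B_r}w^2s^{-n-2}.
$$

Integration by parts gives

$$
a(u,w\eta\Phi)\ge E(r)+\tfrac n2\ell^2Y-CX .
$$

The function $v=I(w\eta\Phi)$ belongs to $X_h$ and is supported in $B_{4r}$. Since $s$ varies by at most a factor two on each element, (2.2) and Young's inequality give

$$
|a(u,w\eta\Phi-v)|\le\big(\tfrac14+C/\ell\big)E(r)+CY+CX,
$$

with $C$ independent of $\ell$. We fix $\ell$ so large that $\frac12E(r)\le a(u,v)+CX$.

From $\operatorname{div}(x\Phi)\ge2\Phi$ we get $\int(\eta w)^2\Phi\le9r^2\int|\nabla(\eta w)|^2\Phi$. Hence

$$
a(u,v)\le CF\int_{B_{4r}}|w|\Phi\le CFr^2(E(r)+X)^{1/2},
$$

and therefore

$$
E(r)\le C(X+F^2r^4). \tag{2.5}
$$

If $B_{4r}\subset\Omega$, choose $b$ as the mean of $u$ on $B_{4r}\setminus B_r$. Otherwise $b=0$, and by (2.1) there is a constant $\Lambda\ge4$ such that $u$ vanishes on a fixed fraction of $B_{\Lambda r}\setminus B_r$. In both cases Poincaré's inequality gives $X\le C(E(\Lambda r)-E(r))$. Thus

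$$
E(r)\le\theta_1E(\Lambda r)+F^2r^4\quad\text{with a constant }\theta_1<1 .
$$

Moreover $E(R/16)\le CN^2$, by (2.5) with $b=b_0$ and the first estimate in (2.3). Iteration yields an $\alpha\in(0,1)$ with

$$
r^{2-n}\int_{B_r}|\nabla u|^2\le C(r/R)^{2\alpha}N^2\quad\text{for }\ell\le r\le R/16 .
$$

Let $R_0=64\ell$. Poincaré's inequality on dyadic balls, and the equivalence of norms on the elements meeting $B_\ell$, show that $u(0)$ differs from the mean of $u$ on $B_r$ by at most $C(r/R)^\alpha N$. The choice $r=R/16$ completes (2.3).

The same conclusions hold for the ball $B_{R/2}(x)$. If $r=|x|+\ell\le R/32$, we obtain (2.4) by comparing the means on $B_r(x)$ and $B_{2r}(0)$. Otherwise (2.4) follows from (2.3) applied at $0$ and at $x$. □

With $R=R_0\operatorname{diam}\Omega$, Lemma 2.1 and the energy estimate give

$$
|K_hg|_{L^\infty}\le C|g|_{L^\infty}. \tag{2.6}
$$

The next lemma will allow us to bound $P_V$ without a logarithmic loss. Integrations by parts of this type are familiar from the thin film equation [4].

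**Lemma 2.2.** *Every smooth positive function $\Phi$ on a flat $n$-dimensional torus satisfies*

$$
\int\frac{|D^2\Phi|^2}{\Phi}\le C(n)\int\frac{(\Delta\Phi)^2}{\Phi}.
$$

*Proof.* Put $H=D^2\Phi$, $g=\nabla\Phi$ and

$$
X^2=\int\frac{|H|^2}\Phi,\quad Y^2=\int\frac{|g|^4}{\Phi^3},\quad Z^2=\int\frac{(\Delta\Phi)^2}\Phi,\quad P=\int\frac{Hg\cdot g}{\Phi^2},\quad Q=\int\frac{|g|^2\Delta\Phi}{\Phi^2}.
$$

Integrating the divergences of $(Hg-g\Delta\Phi)/\Phi$ and $|g|^2g/\Phi^2$ gives $X^2-Z^2=P-Q$ and $2Y^2=2P+Q$. Thus $X^2+Y^2=2P+Z^2-Q/2$.

The trace-free part of $g\otimes g$ has norm $\varsigma|g|^2$, where $\varsigma=(1-1/n)^{1/2}<1$. Hence $P\le\varsigma XY+Q/n$. Since $|Q|\le YZ$, we find $(1-\varsigma)(X^2+Y^2)\le Z^2+YZ$, and the claim follows. □

**Proposition 2.1.** *If $\kappa\le\kappa_0$, then $|P_Vg|_{L^\infty}\le C|g|_{L^\infty(m)}$ for every potential $V$.*

*Proof.* Take $h=1$, $|g|\le1$ and $u=P_Vg$. We may assume $\nu\ne0$ and $M:=|u|_{L^\infty}=|u(x_0)|\ge1$. Let $R$ be large and $\kappa\le R^{-3}$. The constants below do not depend on $R$.

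We first construct a weight. Embed the $5R$-neighborhood of $\Omega$ in a flat torus. Let $\zeta\ge0$ be a fixed even mollifier supported in $B_1$, and set $W=\zeta*\nu$, so that $0\le W\le C\kappa$. Fix a smooth $\phi_1\ge0$ of integral one, supported in $B_3$ and positive on $\bar B_2$, and put $\phi(x)=R^{-n}\phi_1((x-x_0)/R)$. Let $\Phi>0$ be the periodic solution of

$$
-\Delta\Phi+\tfrac14W\Phi=\phi,
$$

and let $\omega=\zeta*\Phi$. Integrating the equation gives $\int\omega\,d\nu=\int W\Phi=4$ and $\int|\Delta\Phi|\le2$.

Comparison with the Dirichlet problem for $-\Delta+R^{-2}$ on $B_{4R}(x_0)$ shows that $\Phi\ge cR^{2-n}$ on $B_{3R}(x_0)$. Hence $|\Delta\Phi|\le CR^{-2}\Phi$ everywhere. Proposition 1.1 and Lemma 2.2 now give

$$
|\nabla\Phi|\le\frac CR\Phi,\qquad|\nabla\omega|\le\frac CR\omega,\qquad \sum_T\frac{|D^2\omega|_T^2}{|\omega|_T}\le C\int\frac{|D^2\Phi|^2}\Phi\le\frac C{R^2}. \tag{2.7}
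$$

Set $E=\int|\nabla u|^2\omega$. Then

$$
a(u,u\omega)=E+\tfrac12\int u^2\,\zeta*\phi-\tfrac18\int u^2\,\zeta*(W\Phi).
$$

The last integral equals $\iiint u(x)^2\zeta(x-x')\Phi(x')\zeta(x'-x'')\,dx\,dx'\,d\nu(x'')$. On the support of the integrand,

$$
u(x)^2\le2u(x'')^2+8|\nabla u|^2_{L^\infty(B_2(x''))}.
$$

So this integral is at most $2\int u^2\omega\,d\nu+C\kappa E$.

Let $v=I(u\omega)\in X_h$. By (2.2) and (2.7),

$$
|a(u,u\omega-v)|\le C(E+M^2)/R,\qquad |v-u\omega|\le CM\omega/R .
$$

Since $gu-\frac34u^2\le\frac13$, the equation for $u$ gives

$$
a(u,v)=\int(g-u)v\,d\nu\le-\tfrac14\int u^2\omega\,d\nu+\tfrac43+\frac{CM^2}R .
$$

When these estimates are combined, the terms $\int u^2\omega\,d\nu$ cancel and the error terms containing $E$ are absorbed. What remains is

$$
R^{-n}\int_{B_R(x_0)}u^2\le C+CM^2/R .
$$

Lemma 2.1 applies with $F=C\kappa M$ and $b_0=0$, and gives $M\le C+CMR^{-1/2}$. Fixing $R$ large and taking $\kappa_0\le R^{-3}$ proves the claim. □

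By (2.6) we can fix a constant $\theta>0$, independent of the mesh, such that

$$
z_0=1+\theta K_h1\quad\text{satisfies}\quad\tfrac34\le z_0\le\tfrac54 .
$$

For a potential $V$ and a Borel function $\sigma$ with $|\sigma|\le3$, define

$$
z^\sigma=z_0-P_V(\sigma z_0).
$$

Then $z^\sigma-1\in X_h$ and

$$
a(z^\sigma,v)+(Vz^\sigma,v)_m=\theta(1,v)+(V(1-\sigma)z_0,v)_m\quad\text{for all } v\in X_h. \tag{2.8}
$$

Put $\varepsilon=\gamma^{-1/2}$, so that $h/\varepsilon=\sqrt\kappa$. Apply Proposition 2.1, and then Lemma 2.1 to $z^\sigma-1$ with $R=\varepsilon$ and $F=C\gamma$. For $\kappa\le\kappa_0$ this gives

$$
|z^\sigma|\le C,\qquad |z^\sigma(x)-z^\sigma(x')|\le C\Big(\frac{|x-x'|+h}\varepsilon\Big)^\alpha\quad\text{for } x,x'\in\bar\Omega. \tag{2.9}
$$

The following proposition, which concerns $\sigma\equiv1$, takes the place of the maximum principle.

**Proposition 2.2.** *If $\kappa\le\kappa_0$, then $z_0-P_Vz_0\ge c/\gamma$ on $\bar\Omega$ for every potential $V$.*

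*Proof.* Write $z=z_0-P_Vz_0$. By (2.9) there is a constant $d\in(0,1)$ such that, for small $\kappa$,

$$
\tfrac34\le z\le\tfrac54\quad\text{within distance } 3d\varepsilon\text{ of }\partial\Omega. \tag{2.10}
$$

Let $\iota=\min(\frac12,\frac\theta{2c_m})$. By Proposition 1.1 there is $\delta\in(0,d)$ such that every positive $Z\in H^1_{\rm loc}(B_{2d})$ with $|\Delta Z|\le(c_m+\theta/\iota)Z$ satisfies $Z\le\frac32Z(0)$ on $\bar B_\delta$. Consider the inequalities

$$
z(x)\ge\iota/\gamma,\qquad z(x')\le2z(x)\qquad\text{for all } x,x'\in\bar\Omega\text{ with } |x-x'|\le\delta\varepsilon. \tag{2.11}
$$

We claim that for small $\kappa$, whenever (2.11) holds, both inequalities are strict.

This claim proves the proposition. Indeed, replace $V$ by $tV$, $0\le t\le1$. Then $z$ depends continuously on $t$, and (2.11) holds at $t=0$, where $z=z_0$. The set of $t$ for which (2.11) holds is closed, and by the claim it is open. Hence it contains $t=1$.

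Suppose the claim is false. Then there is a sequence of meshes, measures, parameters and potentials with $\kappa_j\to0$, such that $z_j$ satisfies (2.11) with equality in one of the two inequalities at some $x=x_j$. By (2.10), $\operatorname{dist}(x_j,\partial\Omega)>2d\varepsilon_j$. Define

$$
Z_j(\xi)=\frac{z_j(x_j+\varepsilon_j\xi)}{z_j(x_j)}\quad\text{on } B_{2d},\qquad b_j=\frac{\theta}{\gamma_jz_j(x_j)} .
$$

By (2.11), $C^{-1}\le Z_j\le C$ and $b_j\le(\theta/\iota)Z_j$. The dilated mesh has size $\sqrt{\kappa_j}$. For its finite element functions $v$ supported in $B_{2d}$, equation (2.8) becomes

$$
\int\nabla Z_j\cdot\nabla v+\int Z_jv\,d\nu_j=b_j\int v, \tag{2.12}
$$

where $\nu_j(T)\le c_m|T|$ on each dilated element.

Apply Lemma 2.1 to $z_j-1$ with $b_0=-1$, on balls contained in $B_{2d\varepsilon_j}(x_j)$. There $N\le Cz_j(x_j)$. Hence $Z_j$ is bounded in $H^1_{\rm loc}(B_{2d})$ and, by (2.4), a subsequence converges locally uniformly to a positive continuous function $Z$. We may also assume that $b_j\to b$, and that $\nu_j$ converges weakly to a measure with density $0\le W\le c_m$. Testing (2.12) with interpolants of functions in $C_c^\infty(B_{2d})$, we obtain

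$$
-\Delta Z+WZ=b,\qquad 0\le b\le(\theta/\iota)Z,\qquad Z(0)=1 .
$$

If the second inequality in (2.11) is an equality for infinitely many $j$, then $Z=2$ somewhere in $\bar B_\delta$. This contradicts the choice of $\delta$.

Otherwise $z_j(x_j)=\iota/\gamma_j$ for large $j$. Then $b=\theta/\iota\ge2c_m$ and $Z\ge1=Z(0)$. So $-\Delta Z\ge c_m(2-Z)>0$ near a minimum point of $Z$, which contradicts the strong minimum principle. □

## 3. Global and local convergence of the iterative method

Let $f\in H^{-1}(\Omega)$ and $\psi,\bar\lambda\in L^2(m)$. The discrete form of (1.2) is to find $y\in X_h$ with

$$
a(y,v)+(\lambda,v)_m=\langle f,v\rangle\quad\text{for all } v\in X_h,\qquad\lambda=\max\big(0,\bar\lambda+\gamma(y-\psi)\big). \tag{3.1}
$$

This is the optimality system of a coercive, strictly convex functional, so it has a unique solution $(y_\gamma,\lambda_\gamma)$. The algorithm of [11] takes the following form.

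**Primal-dual active set algorithm**

(i) Choose $y_0\in X_h$ and set $k=0$.

(ii) Let $\chi_{k+1}$ be the characteristic function of $\{\bar\lambda+\gamma(y_k-\psi)>0\}$.

(iii) Find $y_{k+1}\in X_h$ such that $a(y_{k+1},v)+(\lambda_{k+1},v)_m=\langle f,v\rangle$ for all $v\in X_h$, where $\lambda_{k+1}=\chi_{k+1}(\bar\lambda+\gamma(y_{k+1}-\psi))$.

(iv) Increase $k$ by one and return to (ii).

For $k\ge1$ the residual

$$
r_k=\max\big(0,\bar\lambda+\gamma(y_k-\psi)\big)-\lambda_k
$$

is nonnegative. Our merit function is the weighted contact force $\mathcal M(\lambda)=(\lambda,z_0)_m$.

**Lemma 3.1.** *Let $\kappa\le\kappa_0$. Let $e\in X_h$, $0\le r\in L^1(m)$, and let $V$ be a potential. Suppose that $\mu=r+Ve$ satisfies $a(e,v)+(\mu,v)_m=0$ for all $v\in X_h$. Then*

$$
\frac c\gamma|r|_{L^1(m)}\le\mathcal M(\mu)\le C|r|_{L^1(m)},\qquad |e|_{L^1}\le C|r|_{L^1(m)} .
$$

*Proof.* We have $a(e,v)+(Ve,v)_m=-(r,v)_m$. The choice $v=P_Vz_0$ gives $(Vz_0,e)_m=-(r,P_Vz_0)_m$. Hence

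$$
\mathcal M(\mu)=(r,z_0-P_Vz_0)_m,
$$

and the first assertion follows from Proposition 2.2 and (2.9).

Next take $v=w-P_Vw$ with $w=K_h(\operatorname{sgn}e)$. This gives $|e|_{L^1}=-(r,v)_m$, and $|v|\le C$ by (2.6) and Proposition 2.1. □

**Theorem 3.1.** *Assume $1\le\gamma\le\kappa_0h^{-2}$. For all data $f,\psi,\bar\lambda$ and every $y_0$ the following statements hold.*

*(a) We have $\mathcal M(\lambda_k)\le\mathcal M(\lambda_{k+1})\le\mathcal M(\lambda_\gamma)$ and*

$$
|y_k-y_\gamma|_{L^1}+|r_k|_{L^1(m)}\le C\gamma\Big(1-\frac c\gamma\Big)^{k-1}|r_1|_{L^1(m)}\quad\text{for all } k\ge1 .
$$

*(b) On each fixed mesh, $y_k\to y_\gamma$ super-linearly in $H_0^1(\Omega)$.*

*(c) If $m$ is supported on $N_m\ge1$ points, then $y_k=y_\gamma$ after at most $CN_m\gamma\log(2N_m\gamma)$ steps.*

*Proof.* (a) Put $e_k=y_\gamma-y_k$ and $D_k=\mathcal M(\lambda_\gamma)-\mathcal M(\lambda_k)$. We have

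$$
\lambda_{k+1}-\lambda_k=r_k+\gamma\chi_{k+1}(y_{k+1}-y_k),\qquad\lambda_\gamma-\lambda_k=r_k+V_ke_k. \tag{3.2}
$$

Here $V_k$ is a difference quotient of $t\mapsto\max(0,\bar\lambda+\gamma(t-\psi))$, and hence a potential. Lemma 3.1 applies to both identities and gives

$$
D_k-D_{k+1}\ge\frac c\gamma|r_k|_{L^1(m)},\qquad\frac c\gamma|r_k|_{L^1(m)}\le D_k\le C|r_k|_{L^1(m)},\qquad|e_k|_{L^1}\le C|r_k|_{L^1(m)} .
$$

Consequently, with a new constant $c\in(0,1)$,

$$
0\le D_{k+1}\le(1-c/\gamma)D_k, \tag{3.3}
$$

and (a) follows.

(b) Let $s=\bar\lambda+\gamma(y_\gamma-\psi)$ and $g_k=\max(0,s)-\chi_ks\ge0$. Then

$$
\lambda_\gamma-\lambda_k=g_k+\gamma\chi_ke_k. \tag{3.4}
$$

At each point either $g_k=0$, or $0<g_k=|s|\le\gamma|e_{k-1}|$. Therefore

$$
a(e_k,e_k)\le|g_k|_{L^1(m)}|e_k|_{L^\infty},\qquad|g_k|_{L^1(m)}\le\gamma|e_{k-1}|_{L^\infty}\,m\big(\{0<|s|\le\gamma|e_{k-1}|_{L^\infty}\}\big).
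$$

All norms on $X_h$ are equivalent, so by (a) the measure of the last set tends to zero. This proves (b).

(c) We use the elimination argument known from policy iteration [23]. Put $G_k=|g_k|_{L^1(m)}$. By Lemma 3.1 and (3.4), $c\gamma^{-1}G_k\le D_k\le CG_k$. With (3.3) we obtain

$$
G_{k+j}\le C\gamma(1-c/\gamma)^jG_k .
$$

Now $G_k$ is the sum of some of the $N_m$ fixed numbers $m(\{x\})|s(x)|$. If $G_k>0$, the largest of those present is at least $G_k/N_m$. It is therefore absent from $G_{k+j}$ for every $j\ge C\gamma\log(2N_m\gamma)$. After at most $N_m$ such rounds $G_k=0$, and then $e_k=0$. □

**Remark 3.1.** Testing step (iii) with $y_1$ bounds $|r_1|_{L^1(m)}$ in terms of $\gamma$ and the norms of the data. The bound in (a) is therefore uniform in $h$ and $y_0$. We do not claim that its dependence on $\gamma$ is optimal.

**Remark 3.2.** The proof of (a) uses only that the penalty function is convex, nondecreasing and $\gamma$-Lipschitz in $y$. It applies unchanged to Newton's method for smoothed penalties with these properties.

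## 4. Convergence of the regularized problems

We first compare $y_\gamma$ with the solution of (1.1). Estimates for regularized finite element approximations can be found in [7, 17]. The one below assumes neither convexity of $\Omega$ nor regularity of the free boundary. Let $R_h$ denote the $a$-orthogonal projection onto $X_h$.

**Theorem 4.1.** *Let $m$ be Lebesgue measure and $1\le\gamma\le\kappa_0h^{-2}$. Assume that the solution $y^*$ of (1.1), its multiplier $\lambda^*=f+\Delta y^*$ and $\bar\lambda$ belong to $L^\infty(\Omega)$. Then*

$$
|y_\gamma-y^*|_{L^\infty}\le C\Big(|y^*-R_hy^*|_{L^\infty}+\frac1\gamma|\lambda^*-\bar\lambda|_{L^\infty}\Big).
$$

*Proof.* Put $\hat y=y^*+(\lambda^*-\bar\lambda)/\gamma$. Complementarity is equivalent to $\lambda^*=\max(0,\lambda^*+\gamma(y^*-\psi))$, that is, to $\lambda^*=\max(0,\bar\lambda+\gamma(\hat y-\psi))$. Hence $\lambda_\gamma-\lambda^*=V(y_\gamma-\hat y)$ for a potential $V$. Subtracting the equations for $y_\gamma$ and $y^*$ gives

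$$
y_\gamma-R_hy^*=P_V(\hat y-R_hy^*),
$$

and Proposition 2.1 applies. □

The unregularized discrete inequality can also be reached without leaving the range of Theorem 3.1. Let $m=h^n\sum_i\delta_{x_i}$, where the $x_i$ are the interior Lagrange nodes. Let $(y^h,\lambda^h)$ be the solution and multiplier of (1.1) posed in $X_h$ with the constraints $y(x_i)\le\psi(x_i)$. The first order augmented Lagrangian method repeatedly solves (3.1) and replaces $\bar\lambda$ by $\lambda_\gamma$. The classical estimate for this update (cf. [20]) reads as follows.

**Proposition 4.1.** *For this measure $m$,*

$$
|\lambda_\gamma-\lambda^h|_{L^2(m)}\le(1+c\gamma h^2)^{-1}|\bar\lambda-\lambda^h|_{L^2(m)}.
$$

*Proof.* Let $\mu=\lambda_\gamma-\lambda^h$, $\bar\mu=\bar\lambda-\lambda^h$ and $e=y_\gamma-y^h$. As above, $\mu=V(e+\bar\mu/\gamma)$ for a potential $V$, so $\mu^2\le\mu(\gamma e+\bar\mu)$.

We have $a(e,v)=-(\mu,v)_m$ on $X_h$. Testing with the function whose nodal values are $\mu$, the inverse inequality gives $a(e,e)\ge ch^2|\mu|^2_{L^2(m)}$. Testing with $e$ gives $(\mu,e)_m=-a(e,e)$. Hence $(1+c\gamma h^2)|\mu|^2_{L^2(m)}\le(\mu,\bar\mu)_m$. □

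Thus for $\gamma=\kappa_0h^{-2}\ge1$ the outer iteration contracts by a mesh-independent factor. By Theorem 3.1, each inner problem is solved exactly by finitely many undamped Newton steps.

## 5. Bilateral constraints

Let $\varphi\le\psi$ belong to $L^2(m)$. For the constraints $\varphi\le y\le\psi$, the second equation in (3.1) is replaced by

$$
\lambda=\lambda^\psi+\lambda^\varphi,\qquad\lambda^\psi=\max\big(0,\bar\lambda+\gamma(y-\psi)\big),\qquad\lambda^\varphi=\min\big(0,\bar\lambda+\gamma(y-\varphi)\big).
$$

Step (ii) of the algorithm now determines the characteristic functions $\chi^\psi_{k+1}$ and $\chi^\varphi_{k+1}$ of the disjoint sets

$$
\{\bar\lambda+\gamma(y_k-\psi)>0\}\quad\text{and}\quad\{\bar\lambda+\gamma(y_k-\varphi)<0\}.
$$

In step (iii), $\lambda_{k+1}$ is the sum of

$$
\lambda^\psi_{k+1}=\chi^\psi_{k+1}(\bar\lambda+\gamma(y_{k+1}-\psi))\quad\text{and}\quad\lambda^\varphi_{k+1}=\chi^\varphi_{k+1}(\bar\lambda+\gamma(y_{k+1}-\varphi)).
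$$

For this algorithm [11] proves local convergence. For global convergence we need positivity in the presence of an irregular source. In the plane it follows from a discrete version of Moser's logarithmic estimate [15].

**Proposition 5.1.** *Let $n=2$ and $\kappa\le\kappa_0$. Then $z^\sigma\ge c/\gamma$ for every potential $V$ and every $\sigma$ with $|\sigma|\le1$.*

*Proof.* We have $z^\sigma=\frac12z^1+\frac12z^{2\sigma-1}$. By Proposition 2.2 it suffices to show that $z=z^\sigma$ is positive whenever $-3\le\sigma\le1$. Take $h=1$. By (2.8),

$$
a(z,v)\ge-\int zv\,d\nu\quad\text{for } 0\le v\in X_h. \tag{5.1}
$$

Put $z_T=\min_Tz$. For a small constant $\delta$ consider the property

$$
z_T>0\quad\text{and}\quad s_T:=|\nabla z|_T/z_T\le\delta\qquad\text{for all } T. \tag{5.2}
$$

If $\max_Tz\ge\frac12$ and $\kappa$ is small, then (2.9) gives $z_T\ge\frac14$ and $s_T\le C\kappa^{\alpha/2}<\delta$. In particular (5.2) holds for $V=0$. Since $z=1$ on $\partial\Omega$, (5.2) implies a positive lower bound for $z$ that depends only on the mesh. So (5.2) is a closed condition along the path $tV$. As in Proposition 2.2, it remains to show that (5.2) implies $s_{T_0}<\delta$ for each element $T_0$ on which $z<\frac12$.

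Let $R\ge3$, and place the origin in $T_0$. If $\kappa$ is small depending on $R$, (2.9) shows that $B_{R+3}\subset\Omega$. Set

$$
\eta(x)=\min\Big(1,\frac{(\log(R/|x|))^+}{\log R}\Big),\qquad\eta_T=\min_T\eta,\qquad g_T=|\nabla\eta|_{L^\infty(T)} .
$$

Then $\eta_{T_0}=1$. Because $n=2$, we have $\sum_Tg_T^2\le C/\log R$. On each element,

$$
\frac{\eta^2}z=\eta_T^2\Big(\frac2{z_T}-\frac z{z_T^2}\Big)+\rho_T,\qquad\rho_T=\frac{\eta^2-\eta_T^2}z+\eta_T^2\frac{(z-z_T)^2}{z\,z_T^2},
$$

and

$$
|I\rho_T|_{W^{1,\infty}(T)}\le\frac C{z_T}\big(\eta_Tg_T+g_T^2+\eta_T^2s_T^2\big).
$$

The first term in the decomposition is reproduced by $I$. We fix $\delta$ small. Young's inequality then shows that $v_0=I(\eta^2/z)$ satisfies

$$
v_0\ge-C_1\frac{g_T^2}{z_T}\ \text{ on } T,\qquad a(z,v_0)\le-c\sum_T\eta_T^2s_T^2+C\sum_Tg_T^2 .
$$

Let $\Lambda_T$ be the sum of the piecewise linear hat functions at the vertices of $T$, and put $v_1=C_1\sum_T(g_T^2/z_T)\Lambda_T$. Then $v=v_0+v_1\in X_h$ is nonnegative and supported in $\bar B_{R+2}$. By (5.2), $a(z,v_1)\le C\sum_Tg_T^2$ and $zv\le C$. Inserting $v$ in (5.1) gives

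$$
s_{T_0}^2\le\frac C{\log R}+C\kappa R^2 .
$$

The right-hand side is less than $\delta^2$ if we first choose $R$ large and then $\kappa_0$ small. □

For the bilateral algorithm define the nonnegative residuals

$$
r_k^\psi=\max\big(0,\bar\lambda+\gamma(y_k-\psi)\big)-\lambda_k^\psi,\qquad r_k^\varphi=\lambda_k^\varphi-\min\big(0,\bar\lambda+\gamma(y_k-\varphi)\big).
$$

**Theorem 5.1.** *Let $n=2$ and $1\le\gamma\le\kappa_0h^{-2}$. Then all conclusions of Theorem 3.1 hold for the bilateral algorithm, with $r_k=r_k^\psi+r_k^\varphi$ and $\mathcal M=(\lambda^\psi-\lambda^\varphi,z_0)_m$.*

*Proof.* The differences in (3.2) and (3.4) now have two components,

$$
\mu^\psi=r^\psi+V^\psi e,\qquad\mu^\varphi=-r^\varphi+V^\varphi e,
$$

with $r^\psi,r^\varphi,V^\psi,V^\varphi\ge0$ and $a(e,v)+(\mu^\psi+\mu^\varphi,v)_m=0$ on $X_h$. Since $\varphi\le\psi$, the sum $V=V^\psi+V^\varphi$ is at most $\gamma$. Write $V^\psi-V^\varphi=\sigma V$ with $|\sigma|\le1$. Testing with $P_V(\sigma z_0)$ gives

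$$
(\mu^\psi-\mu^\varphi,z_0)_m=(r^\psi,z^\sigma)_m+(r^\varphi,z^{-\sigma})_m .
$$

By Proposition 5.1 and (2.9), the first assertion of Lemma 3.1 holds with $r=r^\psi+r^\varphi$. The second follows as before, because $|r^\psi-r^\varphi|\le r$.

The proof of Theorem 3.1 now applies. In (b) and (c) there is one function $g_k$ for each obstacle, and in (c) there are $2N_m$ fixed numbers instead of $N_m$. □

We do not know whether Theorem 5.1 holds for $n\ge3$.

## 6. Cycling for large penalty parameters

The last result shows that the order $h^{-2}$ in Theorem 3.1 cannot be improved, even on meshes that satisfy the usual angle conditions.

**Theorem 6.1.** *Let $m$ be Lebesgue measure and $\bar\lambda=0$. There is $\kappa_1$ with the following property. If $\gamma h^2\ge\kappa_1$ and some element $T$ does not meet $\partial\Omega$, then there are $f,\psi\in L^\infty(\Omega)$ for which the algorithm of Section 3 has a cycle of length three.*

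*Proof.* It suffices to show that every sequence of such meshes and parameters with $\kappa\to\infty$ has a member for which a cycle occurs. Dilate and translate so that $h=1$ and $B_\vartheta(0)\subset T$. The penalty parameter becomes $\kappa$.

Let $\mathcal P$ be the space of polynomials of degree at most $p$. Define a symmetric form $S_h$ on $\mathcal P$ by

$$
S_h(q,q)=\min\{a(v,v):v\in X_h,\ v=q\text{ on } T\}.
$$

These forms are uniformly bounded, and $S_h(q,q)\ge\int_{B_\vartheta}|\nabla q|^2$. Along a subsequence they converge to a form $S$, which is an inner product on $\mathcal P_0=\{q\in\mathcal P:q(0)=0\}$.

*A cycle for point constraints.* Since $n\ge2$, there are two directional derivatives $\pi_1,\pi_2$ at the origin that are orthonormal in the dual of $(\mathcal P_0,S)$. Put

$$
L_1=\pi_1+4\pi_2,\quad L_2=\pi_2,\quad L_3=\pi_1-2\pi_2,\qquad(b_1,b_2,b_3)=(-2,-1,3).
$$

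For $J\subset\{1,2,3\}$ with at most two elements, let $q_J$ minimize $S(q,q)$ over $\mathcal P_0$ subject to $L_i(q)=b_i$ for $i\in J$. Let $\mu_i$ be the multipliers, so that $S(q_J,\cdot)+\sum_{i\in J}\mu_iL_i=0$ on $\mathcal P_0$. The last three columns below list $\mu_i$ for $i\in J$, and $L_i(q_J)-b_i$ for $i\notin J$.

| $J$ | $(\pi_1(q_J),\pi_2(q_J))$ | $i=1$ | $i=2$ | $i=3$ |
|---|---|---|---|---|
| $\emptyset$ | $(0,0)$ | $2$ | $1$ | $-3$ |
| $\{1,2\}$ | $(2,-1)$ | $-2$ | $9$ | $1$ |
| $\{2,3\}$ | $(1,-1)$ | $-1$ | $-1$ | $-1$ |

The positive entries of each row form the index set of the next row, cyclically.

Write $L_i(q)=\xi_i\cdot\nabla q(0)$. The signs in the table persist when $L_i(q)$ is replaced by $q(t\xi_i)/t$ for a small fixed $t>0$. We make this replacement, with $x_i=t\xi_i\in B_\vartheta(0)$, and set $x_0=0$, $b_0=0$.

*Passage to the penalized problem.* Let $r=\kappa^{-2/(2n+1)}$ and $K=\kappa|B_r|$. Then $K\to\infty$ and $Kr\to0$. For each of the three sets $J$, let $y_J\in X_h$ minimize

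$$
a(v,v)+\kappa\sum_{i\in J\cup\{0\}}\int_{B_r(x_i)}(v-tb_i)^2,
$$

and let $q\in\mathcal P$ be its restriction to $T$. Comparison with $q_J$ shows that the minimal values are bounded, and hence that $q$ is bounded. The Euler equation gives, for each $q'\in\mathcal P$,

$$
S_h(q,q')+\sum_{i\in J\cup\{0\}}K\big(q(x_i)-tb_i\big)q'(x_i)=O(Kr).
$$

The point evaluations in this sum are linearly independent, so their coefficients are bounded. It follows that $q\to q_J$, and that $K(q(x_i)-tb_i)\to\mu_i/t$ for $i\in J$. The oscillation of $Kq$ on $B_r(x_i)$ is $O(Kr)$. Thus, far enough along the sequence, $y_J-tb_i$ has the sign given in the table on all of $B_r(x_i)$, for $i=1,2,3$.

Finally choose $b>\max_J|y_J|_{L^\infty}$. Let $\psi=tb_i$ on $B_r(x_i)$ for $i=1,2,3$, let $\psi=-b$ on $B_r(0)$, and let $\psi=b$ elsewhere. Let $f=\kappa b$ on $B_r(0)$ and $f=0$ elsewhere. Then $y_J$ is the result of step (iii) for the active set $\bigcup_{i\in J\cup\{0\}}B_r(x_i)$, and $\{y_J>\psi\}$ is the active set belonging to the next row of the table. Started at $y_\emptyset$, the algorithm therefore runs through $y_{\{1,2\}}$ and $y_{\{2,3\}}$ and returns to $y_\emptyset$. □
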